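# Regularized Policies are Near-Optimally Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization in Reinforcement Learning (RL) is often justified by duality: a regularized policy is optimal against an adversarial reward. The adversary, however, is built from the regularizer, so duality cannot tell whether regularizing is a good way to obtain robustness. We compare regularization with every other way of planning. Call a planner robust if it is near-optimal and small errors in its reward move its state-action distribution by at most $\eta$ in total variation. We construct a concave regularizer that competes with all planners, in every Markov Decision Process and around every reward. If any planner tolerates reward errors of size $\delta$ there, then the regularized planner tolerates errors of order $\delta/\log^2(2/\eta)$ and moves by at most $2\eta$. The loss is independent of the horizon and of the state and action spaces, which may be infinite. The same planner also tolerates errors in the dynamics. We characterize the best tolerance of each environment by how well one distribution covers its policies, and we show that a root-logarithmic divergence from an exploratory policy nearly attains it. In contrast, per-state policy regularizers, including that of Soft-Actor-Critic, can lose a factor of the horizon.

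## 1 Introduction

Reinforcement Learning (RL) turns a reward function and the dynamics of a Markov Decision Process (MDP) into a policy. Both inputs are usually estimates. When very different policies have almost the same return, an arbitrarily small error can change which one is optimal, and with it every side effect of the agent's behaviour. The usual remedy is to regularize, for example with the entropy of the policy (Haarnoja et al., 2018), the entropy of the visited states (Hazan et al., 2019), or the diversity of a set of solutions (Kumar et al., 2020).

Husain et al. (2021) gave this remedy a general explanation. They showed by Fenchel duality that maximizing a concave function of the state-action distribution amounts to planning against an adversarial reward. Every convex penalty has its own adversary, so this explanation ranks no penalty above another, and it does not compare penalties with other methods. Worst-case return does not settle the matter either. If the reward is known up to $\delta$ at every point, each policy's worst-case return is its nominal return minus $\delta$, and the unregularized optimum is already max-min optimal.

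The experiments of Husain et al. suggest a criterion that mentions no regularizer: train on an altered reward and see what happens under a different one. We therefore ask that a planner be near-optimal, and that small errors in its input barely change its return under *any* bounded evaluation reward. Our main finding is that, in every MDP, almost anything that can be achieved in this sense can be achieved by regularization. Our contributions are:

1. A concave regularizer that nearly matches the robustness of every planner, around every reward in every MDP. The price is a factor $2$ in the allowed change $\eta$ and a factor $O(\log^2(2/\eta))$ in the tolerated error (Theorem 1).
2. A transfer from rewards to dynamics. Wherever some planner is robust to reward errors, the regularized planner is also robust to transition errors (Theorem 1).
3. An explicit near-optimal $f$-divergence, and a characterization of the best achievable robustness by coverage (Theorems 2 and 3).
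4. Lower bounds showing that policy entropy, the quadratic penalty behind Q-learning, and the Kullback-Leibler divergence can each be worse by an unbounded factor (Propositions 1–3).

## 2 Preliminaries

**Reinforcement Learning.** The state and action spaces are Polish, and $\mathcal X$ is the Borel set of admissible state-action pairs. We write $\mathscr P(\mathcal X)$ for the probability measures on $\mathcal X$. Rewards are bounded measurable functions on $\mathcal X$, and $\langle r,\mu\rangle=\int r\,d\mu$.

Fix an initial distribution and a discount $\gamma\in(0,1)$. Under a transition kernel $P$, a policy $\pi$ has the visitation distribution
$$\mu_P^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(S_t,A_t).$$
Policies may be randomized and may depend on the history, so these distributions form a convex set $\mathcal K_P$. Each element of $\mathcal K_P$ is also attained by a stationary policy $\pi_\mu$. We call $(P,r)$ a *task* and put $\mathrm{RL}_P(r)=\sup_{\mu\in\mathcal K_P}\langle r,\mu\rangle$. A distribution $\mu\in\mathcal K_P$ is $\epsilon$-optimal if $\langle r,\mu\rangle\ge\mathrm{RL}_P(r)-\epsilon$.

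**Distances and Divergences.** For finite measures, let
$$\mathrm{ex}(\mu,\nu)=\sup_A\big(\mu(A)-\nu(A)\big)$$
be the mass of $\mu$ that $\nu$ leaves uncovered. For two probability measures this is the total variation distance $\mathrm{TV}(\mu,\nu)$. With $\mathrm{osc}(r)=\sup r-\inf r$, we have $|\langle r,\mu-\nu\rangle|\le\mathrm{osc}(r)\,\mathrm{TV}(\mu,\nu)$.

Put $\|P-P'\|=\sup_x\mathrm{TV}(P(\cdot|x),P'(\cdot|x))$. The laws at time $t$ under $P$ and $P'$ differ by at most $t\|P-P'\|$, so
$$\mathrm{TV}(\mu_P^\pi,\mu_{P'}^\pi)\le\frac{\|P-P'\|}{1-\gamma}.\tag{1}$$
For a convex $f$ with $f(1)=0$, the $f$-divergence is $D_f(\mu,\lambda)=\int f(d\mu/d\lambda)\,d\lambda+f'(\infty)\mu^\perp(\mathcal X)$. Here $\mu^\perp$ is the part of $\mu$ singular to $\lambda$, and $d\mu/d\lambda$ is the density of the rest.

**Robust Planners.** A *planner* for $P$ is any map $\mathsf p$ from rewards to $\mathcal K_P$. It may be tailored to $P$ and need not optimize anything.

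**Definition 1.** A planner is $(\epsilon,\delta,\eta)$*-robust* on a set $U$ of rewards if $\mathsf p(r)$ is $\epsilon$-optimal for each $r\in U$, and for all $r,r'\in U$,
$$\|r-r'\|_\infty\le\delta\quad\Longrightarrow\quad\mathrm{TV}(\mathsf p(r),\mathsf p(r'))\le\eta.$$
If $U$ is not mentioned, it is the set of all rewards. We call $\delta$ the *tolerance*.

The second condition says that a training error of size $\delta$ changes the return by at most $\eta$ under every evaluation reward with values in $[0,1]$.

## 3 Related Work

The duality of Husain et al. (2021) has been developed for policy regularizers by Brekelmans et al. (2022) and for coupled reward uncertainty by Gadot et al. (2024). Derman et al. (2021) and Eysenbach and Levine (2022) relate regularization to uncertain dynamics, and Ashlag et al. (2025) compare state entropy with policy entropy. These works match regularizers with uncertainty sets, and they do not bound what an arbitrary planner can do. The closest such bound is due to Epasto et al. (2020). For one state with $n$ actions, they show that the best Lipschitz constant of an $\epsilon$-optimal planner is $\Theta(\log n/\epsilon)$, which the softmax attains. To our knowledge, no corresponding result was known for each MDP, locally in the reward, or for errors in the dynamics. Our characterization uses a truncated form of the coverability coefficient of Xie et al. (2023).

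In learning theory more broadly, regularized methods are known to be universal for online linear optimization (Srebro et al., 2011; Gatmiry et al., 2024), and entropy is near-optimal there on combinatorial sets (Fan et al., 2025). The competitors in those results are online learners. A stable planner need not yield a good online learner, as Proposition 5 illustrates, so a different argument is required. Several of our tools are borrowed:

- Building a regularizer from the variation of martingales goes back to Pisier (1975).
- Root-logarithmic functionals appear in Sandomirskiy (2014) and, as regularizers, in Negrea et al. (2021), whose divergence we adapt.
- Our covering lemma combines a greedy code in the manner of Feinstein (1954) with the resampling argument of algorithmic stability (Bousquet and Elisseeff, 2002). It is in the spirit of Pisier's (1986) factorization theorems, which also extract a dominating measure from an inequality.

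## 4 Optimally Robust Reinforcement Learning

Throughout this section, $0<\delta\le\epsilon$, $0<\eta\le1/2$ and $L=\log(2/\eta)$. Our regularizer rewards a policy for being a mixture that can be split, again and again, into visibly different policies.

**Definition 2.** A *splitting tree* is a finite rooted tree whose nodes $v$ carry labels $\mu_v\in\mathcal K_P$. Each internal node has two children $v0,v1$, and $\mu_v=(\mu_{v0}+\mu_{v1})/2$. For $T>1$, the *score* of the tree is
$$\sum_{v\text{ internal}}q_v\,\mathrm{TV}(\mu_{v0},\mu_{v1}),\qquad q_v=\frac1T\Big(1-\frac1T\Big)^{|v|}2^{-|v|},$$
where $|v|$ is the depth of $v$. The *diversity* $\mathrm{Div}_P(\mu)$ is the supremum of the expected score over finitely supported random trees whose root label has mean $\mu$.

The weights $q_v$ sum to at most one, so $0\le\mathrm{Div}_P\le1$. Mixing random trees shows that $\mathrm{Div}_P$ is concave. We study the concave objective
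$$R_{P,r}(\mu)=\langle r,\mu\rangle+\frac\epsilon2\log\big(\eta+\mathrm{Div}_P(\mu)\big),$$
whose regularizer does not depend on $r$. Our main result compares its maximizers with all planners.

**Theorem 1.** *There is a universal constant $C$ for which the following holds. Set*
$$T=\frac{C\epsilon L^2}{\delta\eta},\qquad\delta'=\frac{\delta}{100\,CL^2}.$$
*For each task, let $\hat\mu(P,r)$ maximize $R_{P,r}$ over $\mathcal K_P$ to within $\eta\delta'$.*

*(a) For every task, $\hat\mu(P,r)$ is $\epsilon$-optimal.*

*(b) Suppose that some planner for $P$ is $(\epsilon,\delta,\eta)$-robust on the sup-norm ball of radius $33\epsilon/\eta$ around $r$. Then*
$$\mathrm{TV}\big(\hat\mu(P,r),\hat\mu(P',r')\big)\le2\eta$$
*for every task $(P',r')$ with*
$$\|r-r'\|_\infty\le\delta'\qquad\text{and}\qquad\|P-P'\|\le\frac{(1-\gamma)\,\eta\,\delta'}{\mathrm{osc}(r)+\epsilon/\eta}.$$

*Proof (Sketch).* If no distribution covers the near-optimal policies, then many of them are distinguishable. Labelling these with binary codewords gives a cube of rewards on which no planner is both stable and near-optimal. A robust planner therefore forces coverage at every scale. Coverage yields a divergence whose curvature bounds the diversity of near-optimal policies. Finally, two distant maximizers cannot both have low diversity, since their midpoint would be better than one of them. ∎

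The competitor in (b) may be designed for this one task and is never tested on wrong dynamics. The regularized planner is a single rule for all tasks. Some neighbourhood of $r$ must appear in the hypothesis, because a constant planner can be $\epsilon$-optimal on a ball of radius $\epsilon/3$.

For rewards in $[0,1]$ and $\epsilon\le\eta$, the theorem tolerates transition errors of size $(1-\gamma)\eta\delta'/2$. By (1), the policy computed from $(P',r')$ then behaves almost identically when it is run under $P$.

If we fix the dynamics and ask for robustness at all rewards, an ordinary $f$-divergence suffices. Let $M=\lceil64\epsilon/(\delta\eta)\rceil$ and $N=4^M/\eta$, and define
$$g(v)=\sqrt{\log\Big(1+\frac{\min(v,N)}{\eta}\Big)},\qquad f(t)=\int_0^{|t-1|}g(v)\,dv.\tag{2}$$
Up to the cutoff $N$, the function $f$ grows like $t\sqrt{\log t}$, whereas relative entropy uses $t\log t$.

**Theorem 2.** *Suppose that some planner for $P$ is $(\epsilon,\delta,\eta)$-robust. Then there are $\lambda\in\mathcal K_P$ and $\tau>0$ such that any planner maximizing*
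$$\langle r,\mu\rangle-\tau D_f(\mu,\lambda)$$
*to within $\eta\delta'$ is $(\epsilon,\delta',2\eta)$-robust.*

The reference $\lambda$ is the visitation distribution of an exploratory policy, one that covers most of the mass of every other policy. The existence of such a distribution is what governs robustness. Define
$$a_k=\inf_{\lambda\in\mathscr P(\mathcal X)}\ \sup_{\mu\in\mathcal K_P}\mathrm{ex}\big(\mu,(2^k-1)\lambda\big),\qquad\Gamma(\eta)=\sup_{k\ge1}\ k\,(a_k-\eta)_+^2.$$
Let $\delta^*$ be the supremum of the $\delta\le\epsilon$ for which an $(\epsilon,\delta,\eta)$-robust planner exists, with $\delta^*=0$ if there is none.

**Theorem 3.** *There is a universal constant $c>0$ such that, in every MDP,*
$$\frac{c}{L^2}\cdot\frac{\epsilon\eta}{\eta+\Gamma(\eta/4)}\ \le\ \delta^*\ \le\ \frac{76\,\epsilon\eta}{\eta+\Gamma(2\eta)}.$$
*In particular, robust planning is possible for every $\eta>0$ if and only if $a_k\to0$.*

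Let $C_{\rm cov}$ be the infimum of the $t$ for which some $\lambda\in\mathscr P(\mathcal X)$ satisfies $\mu\le t\lambda$ for all $\mu\in\mathcal K_P$. Then $\Gamma(\eta)\le\log_2(1+C_{\rm cov})$. The horizon and the number of states therefore matter only through coverage. We now measure three familiar schemes against this benchmark.

**Soft-Actor-Critic Regularization.** A *policy regularizer* has the form $\Omega(\mu)=\sum_s\mu(s)\,\omega_s(\pi_\mu(\cdot|s))$, where each $\omega_s$ is continuous and strictly convex. This includes causal entropy with arbitrary state-dependent temperatures and full-support reference policies.

**Proposition 1.** *For each $\gamma\ge1/2$ there is a finite deterministic MDP with $C_{\rm cov}\le4$ and the following property. If $\eta\le1/8$ and maximizing $\langle r,\mu\rangle-\Omega(\mu)$ is $(\epsilon,\delta,\eta)$-robust for some policy regularizer $\Omega$, then $\delta\le512(1-\gamma)\epsilon\eta$.*

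By Theorem 3, the best tolerance in these MDPs does not shrink as $\gamma\to1$. No tuning of a policy regularizer recovers the lost factor of the horizon.

**Q-learning.** Husain et al. associate the squared Bellman loss under a buffer $\nu$ with a penalty proportional to $\sum_x\mu(x)^2/\nu(x)$. With one state and $n$ actions, the softmax has tolerance $\epsilon\eta/\log n$. The quadratic penalty is exponentially worse for every buffer.

**Proposition 2.** *Take one state with $n\ge2$ actions and any $c_1,\dots,c_n>0$. If maximizing $\langle r,\mu\rangle-\sum_ic_i\mu_i^2$ is $(\epsilon,\delta,\eta)$-robust, then $\delta\le16\epsilon\eta/(n-1)$.*

**Entropic Exploration.** Suppose that $\mathcal X$ is finite and $\mathrm{KL}(\mu,\lambda)\le H$ on $\mathcal K_P$. By the standard strong convexity argument, the penalty $(\epsilon/H)\mathrm{KL}(\mu,\lambda)$ gives tolerance $\epsilon\eta/H$. One may take $H=\log|\mathcal X|$, so this scheme avoids the horizon. It can still overpay for a large choice that is rarely faced, which the divergence (2) does not.

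**Proposition 3.** *For $n\ge55$ there is an MDP with $n+2$ state-action pairs and $\Gamma(0)\le2$ in which the following holds. If $\eta\le1/4$ and maximizing $\langle r,\mu\rangle-\tau\mathrm{KL}(\mu,\lambda)$ is $(\epsilon,\delta,\eta)$-robust for some $\lambda$ and $\tau>0$, then $\delta\le15\epsilon\eta/\sqrt{\log n}$.*

## 5 Examples

Two examples mark the limits of Theorem 1. Consider first a finite MDP with rewards in $[0,1]$, with $\epsilon\le1$ and $\eta$ fixed. Taking the entropic planner as the competitor, the theorem tolerates transition errors of order $(1-\gamma)\epsilon/\log|\mathcal X|$. This order cannot be improved.

**Proposition 4.** *Let $\gamma\ge1/2$, $\epsilon<1/96$, $\eta\le1/12$ and $k\ge1$. There are a reward with values in $[0,1]$ and a family of kernels on $O(2^k)$ state-action pairs with the following property. Suppose a rule assigns an $\epsilon$-optimal distribution to each kernel, and moves by at most $\eta$ whenever $\|P-P'\|\le\kappa$. Then $\kappa\le96(1-\gamma)\epsilon/k$.*

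The second example shows that the optimality of regularization does not follow from convex duality alone, because it fails for other norms. An agent walks from the root to a leaf of a complete binary tree of depth $n$ and collects the undiscounted sum of the rewards at the states it visits. For this example only, measure reward errors in $\ell_1$, and measure a change of behaviour by the largest change in the probability of visiting a state.

**Proposition 5.** *In this setting some planner is $(\epsilon,\epsilon\eta/4,\eta)$-robust. For $\eta\le1/16$, every $(\epsilon,\delta,\eta)$-robust planner that maximizes $\langle r,\mu\rangle-\Omega(\mu)$, for any function $\Omega$, has $\delta=O(\epsilon\eta/n)$.*

The better planner takes the first leaf that is good enough. It exploits the same feature of thresholds that makes private prediction easy (Dwork and Feldman, 2018).

## 6 Conclusion

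For uniformly bounded reward errors and total variation, regularization is nearly the best way to be robust in every MDP. The achievable tolerance is set by coverage, and the protection extends to errors in the dynamics. To obtain it one must in general regularize the visitation distribution, since per-state penalties do not suffice.

We have not shown that the factor $\log^2(2/\eta)$ is necessary, nor the further dependence on $\eta$ in the tolerance for dynamics. Our constants are not optimized. We also give no efficient algorithm for evaluating $\mathrm{Div}_P$ or for finding the best reference policy.

## 7 Proofs of Main Results

We begin with notation and three lemmas. For a fixed task $(P,r)$, define the affine functions
$$\mathrm{gap}(\mu)=\mathrm{RL}_P(r)-\langle r,\mu\rangle,\qquad\rho(\mu)=2+\mathrm{gap}(\mu)/\epsilon$$
on $\mathcal K_P$. Let $s_\ell$ be the expected absolute value of a sum of $\ell$ independent fair signs. The sum has second moment $\ell$ and fourth moment at most $3\ell^2$, so Hölder's inequality gives $s_\ell\ge\sqrt{\ell/3}$.

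**Lemma 1.** *Let $\epsilon,\delta,\eta>0$ be arbitrary, and let $k,\ell\ge1$ be integers. Suppose that $\mathsf p$ is $(\epsilon,\delta,\eta)$-robust on the closed ball of radius $k\ell\delta/2$ around $r$. Then there is $\lambda\in\mathcal K_P$ such that, for all $\mu\in\mathcal K_P$,*
$$\mathrm{ex}\big(\mu,(2^k-1)\lambda\big)\le\frac1{s_\ell}\Big(\ell\eta+\frac{2\epsilon\rho(\mu)}{\delta k}\Big).$$

*Proof.* Put $n=2^k$, $\Lambda=\delta ks_\ell/2$ and $b=2\epsilon+\delta k\ell\eta/2$. The right side of the claim equals $(b+\mathrm{gap}(\mu))/\Lambda$. Suppose that the claim fails for every $\lambda\in\mathcal K_P$.

*A packing.* Choose an $\epsilon$-optimal $\mu_1$. For $j=2,\dots,n$, choose $\mu_j$ violating the claim when $\lambda$ is the average of $\mu_1,\dots,\mu_{j-1}$. For that average we have $(n-1)\lambda\ge\sum_{i<j}\mu_i$. If $p_j$ denotes the density of $\mu_j$ with respect to $\sum_i\mu_i$, it follows that
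$$\int\Big(p_j-\max_{i<j}p_i\Big)_+\ge\frac{b+\mathrm{gap}(\mu_j)}\Lambda.$$
Let $a=(\int\max_jp_j-1)/(n-1)$. Summing over $j\ge2$ and using $\mathrm{gap}(\mu_1)/n\le\epsilon/2$ gives
$$\Lambda a-\frac1n\sum_{j=1}^n\mathrm{gap}(\mu_j)\ge b-\frac\epsilon2.\tag{3}$$

*A code.* Partition $\mathcal X$ into measurable sets $A_j$ on which $p_j$ is maximal, so that $\sum_j\mu_j(A_j)=1+(n-1)a$. Let $z_1,\dots,z_n$ be a uniformly random ordering of $\{\pm1\}^k$, and set $h(x)=z_j$ on $A_j$. For $i\ne j$ we have $\mathbb E[z_i\cdot z_j]=-k/(n-1)$. Hence
$$\mathbb E\,\frac1n\sum_j\int z_j\cdot h\,d\mu_j=\frac kn\sum_j\Big(\mu_j(A_j)-\frac{1-\mu_j(A_j)}{n-1}\Big)=ka.$$
Fix an ordering for which this average is at least $ka$.

*A cube of rewards.* Draw independent fair signs $\sigma_{ti}$ for $t\le k$ and $i\le\ell$, and put
$$Y_t=\sum_i\sigma_{ti},\qquad r_\sigma=r+\frac\delta2\sum_tY_th_t.$$
Every $r_\sigma$ lies in the ball. Let $Z_t$ be the sign of $Y_t$, decided by a fair coin when $Y_t=0$. Then $Z$ is uniform on $\{\pm1\}^k$ and independent of $(|Y_t|)_t$. Define $J$ by $z_J=Z$. By (3),
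$$\mathbb E\,\mathrm{RL}_P(r_\sigma)\ge\mathbb E\langle r_\sigma,\mu_J\rangle\ge\mathrm{RL}_P(r)-\frac1n\sum_j\mathrm{gap}(\mu_j)+\Lambda a\ge\mathrm{RL}_P(r)+b-\frac\epsilon2.$$

Flipping one sign changes $r_\sigma$ by $\delta$ in sup norm. Conditioning on the other signs therefore gives $\mathbb E[\sigma_{ti}\langle h_t,\mathsf p(r_\sigma)\rangle]\le\eta$, and so
$$\mathbb E\langle r_\sigma,\mathsf p(r_\sigma)\rangle\le\mathrm{RL}_P(r)+\frac{\delta k\ell\eta}2=\mathrm{RL}_P(r)+b-2\epsilon.$$
The planner thus loses at least $3\epsilon/2$ on average, which contradicts $\epsilon$-optimality. ∎

For the rest of the proofs of the theorems, $\delta\le\epsilon$ and $\eta\le1/2$. Set
$$m=\frac\epsilon{\delta\eta},\qquad G=\eta\sqrt m,\qquad B=250\,GL,\qquad C=2^{13}\cdot250^2.$$
Then
$$m\ge\frac1\eta,\qquad64m\le M\le65m,\qquad T=\frac{2^{13}B^2}{\eta^2}\ge\frac1\eta,\qquad\delta'=\frac{\epsilon}{100\,T\eta}.$$

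Call the task *covered* if there are $\lambda_1,\dots,\lambda_M\in\mathscr P(\mathcal X)$ such that, for all $\mu\in\mathcal K_P$ and $k\le M$,
$$\mathrm{ex}\big(\mu,(2^k-1)\lambda_k\big)\le\frac{11\rho(\mu)G}{\sqrt k},\qquad\mathrm{ex}\big(\mu,(2^M-1)\lambda_M\big)\le\eta\Big(1+\frac{\rho(\mu)}{32}\Big).\tag{4}$$

Under the hypothesis of Theorem 1(b), the task is covered with every $\lambda_k\in\mathcal K_P$. To see this, apply Lemma 1 with $\ell=\lceil m/k\rceil$. We have $m/k\le\ell\le65m/k$, so the required radius is at most $33\epsilon/\eta$. Since $\rho\ge2$, the resulting bound is at most
$$\sqrt3\,(\sqrt{65}+2\rho)\,G/\sqrt k\le11\rho G/\sqrt k.$$
For $k=M$ we have $\ell=s_\ell=1$, and the bound is $\eta(1+2m\rho/M)\le\eta(1+\rho/32)$.

**Lemma 2.** *Suppose that the task is covered, and let $f$ be as in (2). There is a convex combination $\lambda$ of the $\lambda_k$ such that $D=D_f(\cdot,\lambda)$ satisfies $0\le D\le B\rho$ on $\mathcal K_P$. Moreover, for $\mu,\mu'\in\mathcal K_P$ with midpoint $\bar\mu$,*
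$$\mathrm{TV}(\mu,\mu')\le\eta\Big(1+\frac{\rho(\bar\mu)}{32}\Big)+\sqrt{8B\rho(\bar\mu)\,\Delta(\mu,\mu')},\tag{5}$$
*where $\Delta(\mu,\mu')=\frac12D(\mu)+\frac12D(\mu')-D(\bar\mu)\ge0$.*

*Proof.* Give each $\lambda_k$ the weight $\eta2^{-k}$, and put the remaining weight on $\lambda_1$. Let $t_k=4^k/\eta$, so that $t_M=N$. Then $t_k\lambda\ge2^k\lambda_k$ and $\mathrm{TV}(\lambda,\lambda_1)\le\eta\le G$.

For $\mu\in\mathcal K_P$, write $y=d\mu/d\lambda-1$ and
$$E_\mu(v)=\int(|y|-v)_+\,d\lambda+\mu^\perp(\mathcal X).$$
This function is nonincreasing. It equals $2\,\mathrm{TV}(\mu,\lambda)$ at $v=0$, and $\mathrm{ex}(\mu,(1+v)\lambda)$ for $v\ge1$. Writing $\rho=\rho(\mu)$, we obtain from (4)
$$E_\mu(0)\le24\rho G,\qquad E_\mu(t_k)\le11\rho\min\Big(1,\frac G{\sqrt k}\Big),\qquad E_\mu(N)\le\eta\Big(1+\frac\rho{32}\Big).\tag{6}$$

*Size.* We have $g(t_1)\le2L$. Also $g(t_k)^2\ge k\log4$ and $g(t_{k+1})^2-g(t_k)^2\le\log4$ for $k<M$, so $g(t_{k+1})-g(t_k)\le1/\sqrt k$. Therefore
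$$\begin{aligned}
D(\mu)&\overset{(i)}{=}\int_0^NE_\mu(v)\,dg(v)\\
&\overset{(ii)}{\le}48\rho GL+11\rho\int_0^M\min\big(t^{-1/2},G/t\big)\,dt\\
&=48\rho GL+11\rho G\big(2+\log(M/G^2)\big)\ \overset{(iii)}{\le}\ 110\rho GL.
\end{aligned}$$
Here (i) is Fubini's theorem, (ii) uses (6) and compares a decreasing sum with an integral, and (iii) uses $M/G^2\le65/\eta^2$ and $L\ge\log4$.

Now let $\bar y=\min(y,N)$ and $w(y)=(\eta+|\bar y|)\,g(|\bar y|)$. The function $g$ is concave with $g(0)=0$, so $|\bar y|\,g(|\bar y|)\le2f(1+y)$. In addition, $\eta g(N)\le\eta\sqrt{M\log4+2L}\le10GL$. Hence
$$\int w(y)\,d\lambda\le\eta g(N)+2D(\mu)\le B\rho(\mu).\tag{7}$$

*Curvature.* The function $F(y)=f(1+y)$ is convex, with an absolutely continuous derivative, and $F''(y)=1/(2w(y))$ for $0<|y|<N$. The weight $w$ is nondecreasing in $|y|$. For numbers $-1\le y<y'$, restricting the following integral to $[\bar y,\bar y']$ gives
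$$\frac{F(y)+F(y')}2-F\Big(\frac{y+y'}2\Big)=\frac12\int_y^{y'}F''(v)\min(v-y,y'-v)\,dv\ge\frac{(\bar y-\bar y')^2}{16\,(w(y)+w(y'))}.$$
Apply this pointwise to the functions $y,y'$ belonging to $\mu,\mu'$. The singular term of $D$ is affine and cancels in $\Delta$. By Cauchy-Schwarz and (7),
$$\Big(\int|\bar y-\bar y'|\,d\lambda\Big)^2\le32B\rho(\bar\mu)\,\Delta(\mu,\mu').$$
Finally, $2\,\mathrm{TV}(\mu,\mu')\le\int|\bar y-\bar y'|\,d\lambda+E_\mu(N)+E_{\mu'}(N)$. Together with (6), this proves (5). ∎

**Lemma 3.** *Diversity has the following properties.*

*(a) For $\mu,\mu'\in\mathcal K_P$,*
$$\mathrm{Div}_P\Big(\frac{\mu+\mu'}2\Big)\ge\Big(1-\frac1T\Big)\frac{\mathrm{Div}_P(\mu)+\mathrm{Div}_P(\mu')}2+\frac{\mathrm{TV}(\mu,\mu')}T.$$

*(b) Let $\kappa>0$ and $\|P-P'\|\le(1-\gamma)\kappa$. For each $\mu\in\mathcal K_P$ there is $\nu'\in\mathcal K_{P'}$ with $\mathrm{TV}(\mu,\nu')\le\kappa$ and $\mathrm{Div}_{P'}(\nu')\ge\mathrm{Div}_P(\mu)-3\kappa$.*

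*(c) If the task is covered, then $\mathrm{Div}_P(\mu)\le\eta(1+\rho(\mu)/16)$ on $\mathcal K_P$.*

*Proof.* (a) Draw independent random trees for $\mu$ and $\mu'$, and join them under a new root. This multiplies every old weight by $(1-1/T)/2$. The new root has weight $1/T$, and by convexity the expected distance between its children is at least $\mathrm{TV}(\mu,\mu')$. Now take suprema.

(b) Take a random tree for $\mu$ whose expected score is within $\kappa$ of the supremum. Replace each leaf $\mu_P^\pi$ by $\mu_{P'}^\pi$ and recompute the averages. By (1), every label moves by at most $\kappa$, so the score falls by at most $2\kappa$. Let $\nu'$ be the mean of the new root.

(c) The claimed bound is affine in $\mu$, so it suffices to treat a single tree with root $\mu$. Since $\rho$ is affine and positive, $\sum_{|v|=t}2^{-t}\rho(\mu_v)\le\rho(\mu)$ for every $t$. Hence $\sum_vq_v\rho(\mu_v)\le\rho(\mu)$.

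The quantities $\Delta_v=\Delta(\mu_{v0},\mu_{v1})$ telescope:
$$\sum_{v\text{ internal}}2^{-|v|}\Delta_v=\sum_{v\text{ leaf}}2^{-|v|}D(\mu_v)-D(\mu)\le B\rho(\mu).$$
Hence $\sum_vq_v\Delta_v\le B\rho(\mu)/T$. Summing (5) with the weights $q_v$ and applying Cauchy-Schwarz bounds the score by
$$\eta\Big(1+\frac{\rho(\mu)}{32}\Big)+B\rho(\mu)\sqrt{\frac8T}=\eta\Big(1+\frac{\rho(\mu)}{16}\Big).\qquad∎$$

### 7.1 Proof of Theorem 1

Write $\zeta=\eta\delta'$. Both $\zeta$ and $\delta'$ are at most $\epsilon/100$.

(a) Let $\mu=\hat\mu(P,r)$ and $\nu\in\mathcal K_P$. The function $\eta+\mathrm{Div}_P$ is positive and concave, so its value at $(\mu+\nu)/2$ is at least half its value at $\mu$. Comparing the objective at these two points gives
$$\tfrac12\langle r,\nu-\mu\rangle-\tfrac\epsilon2\log2\le\zeta.$$
Thus $\mathrm{gap}(\mu)\le\epsilon\log2+2\zeta\le\epsilon$.

(b) Let $\mu=\hat\mu(P,r)$, $\mu'=\hat\mu(P',r')$ and $d=\mathrm{TV}(\mu,\mu')$. Suppose that $d>2\eta$. Put $\kappa=\zeta/(\mathrm{osc}(r)+\epsilon/\eta)$. Since $\mathrm{osc}(r')\le\mathrm{osc}(r)+2\delta'$, we have
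$$\kappa\,\mathrm{osc}(r)\le\zeta,\qquad\kappa\,\mathrm{osc}(r')\le\zeta,\qquad\kappa\le\frac\eta{100\,T}.$$
Use Lemma 3(b) in both directions to move $\mu$ to $\nu'\in\mathcal K_{P'}$ and $\mu'$ to $\nu\in\mathcal K_P$.

*Both maximizers have low diversity.* By (1) and part (a),
$$\mathrm{RL}_P(r)\le\mathrm{RL}_{P'}(r')+\delta'+\zeta\le\langle r,\nu\rangle+\epsilon+2\delta'+2\zeta.$$
So $\rho(\nu)\le4$, while $\rho(\mu)\le3$. Write $V=\mathrm{Div}_P(\mu)$ and $V'=\mathrm{Div}_{P'}(\mu')$. The task $(P,r)$ is covered, so Lemma 3(c) gives
$$V\le\tfrac{19}{16}\eta,\qquad V'\le\mathrm{Div}_P(\nu)+3\kappa\le\tfrac54\eta+3\kappa.$$
Their average $\bar V$ is therefore at most $5\eta/4$.

*The midpoints have higher diversity.* By Lemma 3(a), both $\mathrm{Div}_P((\mu+\nu)/2)$ and $\mathrm{Div}_{P'}((\mu'+\nu')/2)$ are at least
$$\bar V+\frac{d-\bar V}T-3\kappa\ge\bar V+\frac d{3T}.$$

*Comparison.* Neither midpoint improves its objective by more than $\zeta$. Adding these two facts gives
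$$\begin{aligned}
2\zeta&\ge\frac12\langle r,\nu-\mu\rangle+\frac12\langle r',\nu'-\mu'\rangle+\frac\epsilon2\log\frac{(\eta+\bar V+d/(3T))^2}{(\eta+V)(\eta+V')}\\
&\overset{(i)}{\ge}\frac12\langle r-r',\mu'-\mu\rangle-\zeta+\epsilon\log\Big(1+\frac d{7T\eta}\Big)\\
&\overset{(ii)}{\ge}-\delta'd-\zeta+\frac{\epsilon d}{14\,T\eta}.
\end{aligned}$$
Step (i) replaces $\nu,\nu'$ by $\mu',\mu$, and uses $(\eta+V)(\eta+V')\le(\eta+\bar V)^2$ together with $\eta+\bar V\le9\eta/4$. Step (ii) uses $T\eta\ge1$ and $\log(1+x)\ge x/2$ on $[0,1]$.

Since $\epsilon/(T\eta)=100\delta'$, we obtain $7\delta'd\le\delta'd+3\eta\delta'$. This contradicts $d>2\eta$. ∎

### 7.2 Proof of Theorem 2

The task $(P,0)$ is covered, and this is all that we use. For this task $\rho\equiv2$. Take $\lambda$ and $D$ from Lemma 2. Then $0\le D\le2B$, and $\lambda\in\mathcal K_P$ whenever all the $\lambda_k$ are in $\mathcal K_P$. Set $\tau=\epsilon/(4B)$. The planner loses at most $2\tau B+\eta\delta'\le\epsilon$ in return.

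Let $\mu,\mu'$ be its outputs at rewards within $\delta'$ of each other, and suppose that $d=\mathrm{TV}(\mu,\mu')>2\eta$. Comparing each output with the midpoint gives
$$2\tau\Delta(\mu,\mu')\le\delta'd+2\eta\delta'\le2\delta'd.$$
On the other hand, (5) gives $4\sqrt{B\Delta}\ge d-17\eta/16\ge15d/32$, so $\Delta\ge d^2/(73B)$. It follows that $d\le292B^2\delta'/\epsilon<\eta$, a contradiction. ∎

### 7.3 Proof of Theorem 3

Suppose that an $(\epsilon,\delta,\eta)$-robust planner exists. Lemma 1 at $r=0$ with $\ell=\lceil m/k\rceil$ gives, for every $k$,
$$a_k\le\sqrt3\,\eta\big(1+5\sqrt{m/k}\big).$$
Hence $\Gamma(2\eta)\le75\eta^2m$. Since $\eta\le\eta^2m$, we get $\eta+\Gamma(2\eta)\le76\epsilon\eta/\delta$, which is the upper bound.

For the lower bound we may assume that $\Gamma=\Gamma(\eta/4)$ is finite. Use the parameters $\eta_0=\eta/2$ and $\delta_0=\epsilon\eta_0/(\eta+\Gamma)\le\epsilon$, for which $m=(\eta+\Gamma)/\eta_0^2$. By the definition of $\Gamma$,
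$$a_k\le\eta_0\big(1/2+\sqrt{m/k}\big).$$
This is at most $6\eta_0\sqrt{m/k}$ for $k\le M$, and at most $5\eta_0/8$ for $k=M$. Both bounds are strictly below those required in (4), so $(P,0)$ is covered for these parameters. Section 7.2 then gives a planner that is $(\epsilon,\delta_1,\eta)$-robust with $\delta_1=\delta_0/(100C\log^2(4/\eta))$.

Finally, $a_k$ is nonincreasing, so $\Gamma(\eta)$ is finite for all $\eta>0$ exactly when $a_k\to0$. ∎

### 7.4 Proof of Proposition 1

Let $H=\lfloor1/(2(1-\gamma))\rfloor$, so that $\gamma^H\ge1/2$ and $H\ge1/(4(1-\gamma))$. The initial state is $(0,0)$, and the other states are $(t,i)$ with $1\le t\le H$ and $i\in\{0,1\}$. For $t<H$, action $a\in\{0,1\}$ leads to $(t+1,a)$. The states $(H,i)$ are absorbing and have one action. Each layer has a fixed total mass and at most four state-action pairs, so $C_{\rm cov}\le4$.

By backward induction, the regularized optimal policy takes action $1$ at $s$ with probability
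$$p_s(x_s)=\arg\max_{p\in[0,1]}\{p\,x_s-\omega_s(p)\},\qquad x_s=Q(s,1)-Q(s,0),$$
where $Q$ is the unnormalized regularized action value. The function $p_s$ is continuous and nondecreasing, with limits $0$ and $1$. By choosing rewards from the last layer to the first, we can prescribe every $x_s$ freely. Put $\theta=\delta/(1-\gamma)$.

*Robustness forces a slow response at every state.* Fix $s=(t,i)$ with $t<H$, and fix a real $x$. Set $x_s=x$. Give the other states differences $\pm K$, with signs that steer towards $s$ before time $t$ and preserve the second coordinate after time $t$.

Now add $\delta$ to the reward at $(H,1)$ and subtract $\delta$ at $(H,0)$. Every value changes by at most $\theta$. As $K\to\infty$, the steering becomes deterministic under both rewards, and $x_s$ increases by $2\gamma^{H-t}\theta+o(1)\ge\theta+o(1)$. The mass of $(H,1)$ is $\gamma^Hp_s(x_s)+o(1)$. Robustness therefore implies
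$$p_s(x+\theta)-p_s(x)\le2\eta\qquad\text{for all }x.$$

*A slow response costs return at every step.* Let $j=\lfloor1/(8\eta)\rfloor\ge1/(16\eta)$, and let $Q^*$ be the unregularized optimal action value. We build a new reward backwards. Once the later rewards are fixed, the number
$$b_s=x_s-\big(Q^*(s,1)-Q^*(s,0)\big)$$
does not depend on the rewards at $s$. Set $x_s=b_s+j\theta$ if $p_s(b_s)\le1/2$, and $x_s=b_s-j\theta$ otherwise. In both cases the policy takes, with probability at least $1/4$, an action whose $Q^*$-value is lower by $j\theta$. Summing these losses along a trajectory gives
$$\epsilon\ge(1-\gamma)\sum_{t<H}\gamma^t\,\frac{j\theta}4\ge\frac{Hj\delta}8\ge\frac\delta{512(1-\gamma)\eta}.\qquad∎$$

### 7.5 Proof of Proposition 2

Let $\Omega(\mu)=\sum_ic_i\mu_i^2$. At the reward $\nabla\Omega(\mu)$, the planner returns $\mu$. Order the weights $w_i=1/c_i$ decreasingly and put $W=\sum_{i\ge2}w_i$.

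Take $\mu=\frac12e_n+\frac12w/\|w\|_1$. Then $\nabla\Omega(\mu)$ equals $c_ne_n$ plus a constant, and $\mu_n\le3/4$. Hence $\epsilon\ge c_n/4\ge(n-1)/(4W)$.

The odd indices and the even indices each carry total weight at least $W/2$. Let $\mu^t$ put mass $t$ on the even indices and $1-t$ on the odd ones, proportionally to $w$ within each group. Then $\mathrm{TV}(\mu^t,\mu^0)=t$ and $\|\nabla\Omega(\mu^t)-\nabla\Omega(\mu^0)\|_\infty\le4t/W$. Robustness gives $\min(1,\delta W/4)\le\eta$, so $\delta\le4\eta/W\le16\epsilon\eta/(n-1)$. ∎

### 7.6 Proof of Proposition 3

Take two absorbing states with initial probabilities $1-p$ and $p$, where $p=1/\sqrt{\log n}\le1/2$. The first state has two actions and the second has $n$. Covering only the first state gives $a_k\le p$ for $k\ge2$, and $a_k=0$ once $2^k\ge n+3$. Thus $\Gamma(0)\le\max(1,p^2\log_2(n+3))\le2$.

The reference $\lambda$ must have full support, or the planner is not $\epsilon$-optimal for every reward. In each state, the planner is then a softmax with temperature $\tau$.

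In the first state, a reward change of size $\delta$ can move the log-odds from $-\delta/\tau$ to $\delta/\tau$. Hence $\tanh(\delta/(2\tau))\le2\eta\le1/2$, which implies $\delta\le5\eta\tau$.

In the second state, some action has conditional reference probability at most $1/n$. Give it the reward $\tau\log n$, and give all other pairs zero. It is chosen with probability at most $2/3$, so $\epsilon\ge p\tau\log n/3$. Combining the two bounds proves the claim. ∎

### 7.7 Proof of Proposition 4

At the initial state the agent picks one of $n=2^{k+1}$ states to enter. State $i$ loops with probability $\gamma$. Otherwise it exits, to a good absorbing state with conditional probability $\theta_i$ and to a bad absorbing state with conditional probability $1-\theta_i$. The reward is $1$ at the good state and $0$ elsewhere. The kernels are indexed by $\theta\in[0,1]^n$, and $\|P_\theta-P_{\theta'}\|=(1-\gamma)\|\theta-\theta'\|_\infty$.

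An initial action distribution $w$ puts mass $w_i\gamma/(1+\gamma)$ on state $i$ and has return $\langle\theta,w\rangle\gamma^2/(1+\gamma)$. The two coefficients are at least $1/3$ and $1/6$. For $\kappa>0$, the rule therefore defines a planner $\theta\mapsto w$ for one state with $n$ actions that is $(6\epsilon,\delta,3\eta)$-robust on $[0,1]^n$, where $\delta=\min(\kappa/(1-\gamma),1/k)$.

Apply Lemma 1 with $\ell=1$ at the constant reward $1/2$. Any $\lambda$ gives some action mass at most $1/n$, so
$$\frac12\le3\eta+\frac{24\epsilon}{\delta k}.$$
Thus $\delta k\le96\epsilon<1$. This forces $\delta=\kappa/(1-\gamma)$ and proves the claim. ∎

### 7.8 Proof of Proposition 5

Draw $u$ uniformly from $[0,\epsilon]$ and take the leftmost leaf whose return is within $u$ of the optimum. This planner is $\epsilon$-optimal. Let $b_i$ be the gap of the best of the first $i$ leaves. The planner chooses one of those leaves with probability $(1-b_i/\epsilon)_+$, which an $\ell_1$ error of size $\delta$ changes by at most $2\delta/\epsilon$. The leaves below a state form an interval, so the probability of visiting that state changes by at most $4\delta/\epsilon$. This proves the first claim.

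Now let $\mathsf p$ be a robust regularized planner, and put $\Phi(r)=\max_\mu\{\langle r,\mu\rangle-\Omega(\mu)\}$. The function $\Phi$ is convex, and $\mathsf p(r)$ is a subgradient at $r$. Hence, for $\|h\|_1\le\delta$,
$$\Phi(r+h)\le\Phi(r)+\langle h,\mathsf p(r+h)\rangle\le\Phi(r)+\langle h,\mathsf p(r)\rangle+\delta\eta.\tag{8}$$

Build a random reward $r$ from zero, starting at the root. Add $\ell$ independent fair increments $\pm\delta$ to the reward of the current node's left child. Descend left if their sum is positive and right otherwise, and repeat until a leaf is reached. Each increment has conditional mean zero. Therefore $\mathbb Er=0$, and (8) gives $\mathbb E\Phi(r)\le\Phi(0)+n\ell\delta\eta$. The path followed shows that $\mathbb E\,\mathrm{RL}(r)\ge n\delta s_\ell/2$.

Two subgradient inequalities and $\epsilon$-optimality at $r/2$ give
$$\Phi(r)\ge\Phi(r/2)+\langle r/2,\mathsf p(r/2)\rangle\ge\Phi(0)+\langle r/2,\mathsf p(0)\rangle+\mathrm{RL}(r)/2-\epsilon.$$
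Taking expectations yields $\epsilon\ge n\delta(s_\ell/4-\ell\eta)$. With $\ell=\lfloor(16\eta)^{-2}\rfloor$, the right side is at least a universal constant times $n\delta/\eta$. ∎
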